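\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact Rates for Polynomial Approximation of\\Conditional Expectations in Scalar Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=X+N$, where $X$ is non-Gaussian and $N$ is independent standard normal noise, and let $\Delta_n$ be the least mean-square error in approximating $\BE[X\mid Y]$ by a polynomial in $Y$ of degree at most $n$. Alghamdi and Calmon showed that $\Delta_n$ decays superpolynomially for bounded, even, unimodal inputs. We determine the rate for every input whose moment generating function is finite everywhere:
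\[
\Delta_n=\Big(\sup_{z\in\BC:\ p_Y(z)=0}\ p_Y(\Re z)\,\lambda_n^{|\Im z|}\Big)^{1+o(1)},
\]
where $\lambda_n$ is the smallest eigenvalue of the Hankel matrix of moments of $Y$. If the moment generating function is finite only near the origin, the formula holds up to a constant factor in the exponent. For bounded inputs it becomes $\Delta_n=e^{-(2\tau+o(1))\sqrt n}$, where $\tau>0$ is the distance from the real axis to the zeros of $p_Y$. The corresponding lower bound holds for all integrable non-Gaussian inputs. We also find the worst-case rate under the tail condition $\BE[e^{c|X|^\alpha}]<\infty$ for each $\alpha\ge1$. It is $e^{-\Theta(n^{1/3})}$ for sub-Gaussian inputs and $e^{-\Theta((\log n)^{2/3})}$ for sub-exponential inputs.
\end{abstract}

\section{Introduction}

We study how quickly polynomial estimators approach the minimum mean-square error (MMSE) estimator in the channel
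\begin{equation}
Y=X+N,
\end{equation}
where $N\sim\calN(0,1)$ is independent of $X$. With $\SP_n$ the real polynomials of degree at most $n$, the quantity of interest is
\begin{equation}
\Delta_n:=\inf_{q\in\SP_n}\big\|\BE[X\mid Y]-q(Y)\big\|_2^2 .
\end{equation}
For finite-variance $X$, this is the amount by which the error of the best estimator in $\SP_n$ exceeds the MMSE. Alghamdi and Calmon \cite{AC} proved that $\Delta_n>0$ unless $X$ is Gaussian or constant. Their approximation theorem \cite[Theorem 3]{AC} states that $\Delta_n=O_{X,k}(n^{-k})$ for every $k$, provided that $X$ has a compactly supported, even density or mass function that is non-increasing on the nonnegative part of its support. These results leave three questions open:
\begin{enumerate}[label=\textbf{(Q\arabic*)}]
\item What is the actual rate of decay of $\Delta_n$ for a given input? \label{q1}
\item How fast can the decay be for a non-Gaussian input? \label{q2}
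\item What decay is guaranteed by the tails of the input alone? \label{q3}
\end{enumerate}

Our main result, Theorem~\ref{main}, answers \ref{q1}. The output density $p_Y$ extends to an entire function, which has zeros whenever $X$ is neither Gaussian nor constant. Let $\lambda_n$ be the smallest eigenvalue of $\boldsymbol M_{Y,n}:=(\BE[Y^{i+j}])_{0\le i,j\le n}$. If the moment generating function (MGF) of such an $X$ is finite everywhere, then
\begin{equation}\label{intro1}
\log\frac1{\Delta_n}\ \sim\ \inf_{z:\ p_Y(z)=0}\left(\log\frac1{p_Y(\Re z)}+|\Im z|\log\frac1{\lambda_n}\right).
\end{equation}
Thus the rate is set by zeros that are close to the real axis and lie above likely output values. If the MGF is finite only near the origin, the two sides of \eqref{intro1} agree up to constant factors.

Theorem~\ref{root} answers \ref{q2}. With $\tau$ the distance from $\BR$ to the zeros of $p_Y$, every integrable non-Gaussian input satisfies
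\begin{equation}\label{intro2}
\Delta_n\ge e^{-(2\tau+o(1))\sqrt n}.
\end{equation}
Equality holds whenever $|X|\le M$, and then $\tau\ge\pi/(2M)$. For example, $\Delta_n=e^{-(\pi+o(1))\sqrt n}$ when $X$ is uniform on $\{\pm1\}$. This replaces the bound of \cite[Theorem 3]{AC} by the exact exponent and removes its symmetry and monotonicity assumptions.

Theorem~\ref{tails} answers \ref{q3}. If $\BE[e^{c|X|^\alpha}]<\infty$ for some $c>0$, then $\Delta_n\le e^{-\Omega(r_\alpha(n))}$, where
\begin{equation}\label{ralpha}
r_\alpha(n):=\begin{cases}
(\log n)^{2/3},&\alpha=1,\\
n^{2(\alpha-1)/(3\alpha)},&1<\alpha\le2,\\
n^{(\alpha-1)/(2\alpha-1)},&\alpha\ge2.
\end{cases}
\end{equation}
For each $\alpha$, a single input attains this order for all large $n$. In particular, the tail condition guarantees superpolynomial decay precisely when $\alpha>1$.

Convergence of $\Delta_n$ to zero for inputs with an MGF, without a rate, is proved in \cite{Moments}. More recent bounds come from work on Gaussian mixtures. Gatmiry, Kelner, and Lee \cite{GKL} showed that, for bounded inputs in any dimension, a degree polylogarithmic in the inverse accuracy suffices (see also \cite{CKS}). Chen and Wu \cite{CW} observe that a related ratio of mixtures with compactly supported priors can be approximated at rate $e^{-\Omega(\sqrt n)}$. The link between root-exponential decay and strips of analyticity goes back to Hille's theorem on Hermite series \cite{Hille}, and we do not regard an upper bound $e^{-\Omega(\sqrt n)}$ for bounded inputs as new. In the converse direction, Miyatake \cite{Miyatake} gives a complex-analytic obstruction to exponential decay for laws comparable to the standard Gaussian. Complex zeros also underlie Zhang's study of the MMSE at zero signal-to-noise ratio \cite{Zhang}. Rates for general classes of smooth functions under light-tailed measures are obtained in \cite{BK,KW}. We have not found \eqref{intro1}, \eqref{intro2}, or the rates \eqref{ralpha} in earlier work.

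The proof reduces the problem to the size of the Christoffel function of $Y$ at the zeros of $p_Y$. We estimate that function by a Poisson integral, a classical device in the Bernstein approximation problem \cite{Koosis}. We then pass to $\lambda_n$ as in Berg, Chen, and Ismail \cite{BCI}. Precise asymptotics of $\lambda_n$ are known for regular exponential weights \cite{CL}, but the densities considered here may have infinitely many modes.

\subsection{Notation}

We write $\mu$ for the law of $Y$, $\|f\|:=\|f(Y)\|_2$, and $z=x+iy$ for a complex variable. Set
\[
p(z):=p_Y(z)=\frac1{\sqrt{2\pi}}\BE\big[e^{-(z-X)^2/2}\big],\qquad Q(t):=-\log\big(\sqrt{2\pi}\,p(t)\big)\ge0\quad(t\in\BR).
\]
The zeros of $p$, repeated according to multiplicity, form $\calZ$. They are non-real and come in conjugate pairs. Let
\[
\tau:=\inf_{z\in\calZ}|\Im z|,\qquad L_n:=\log(1/\lambda_n).
\]
By Tweedie's formula, $s:=p'/p$ satisfies $s(Y)=\BE[X\mid Y]-Y=-\BE[N\mid Y]$. Hence $\|s\|\le1$, and $\Delta_n=\inf_{q\in\SP_n}\|s-q\|^2\le1$ for $n\ge1$.

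The reciprocal of the Christoffel function is
\[
K_n(z):=\sup\big\{|q(z)|^2\ ;\ q\text{ a complex polynomial},\ \deg q\le n,\ \|q\|\le1\big\},
\]
and we put $u_n:=\log K_n\ge0$. When all moments of $X$ are finite, $K_n=\sum_{k=0}^n|P_k|^2$, where the $P_k$ are the orthonormal polynomials of $\mu$ with positive leading coefficients.

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the law of $X$ and on fixed parameters, but never on $n$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

\subsection{Assumptions}

The input is always integrable. Constants count as Gaussian, so a \emph{non-Gaussian} input is also non-constant. We say that $X$ \emph{has an MGF} if $\BE[e^{c|X|}]<\infty$ for some $c>0$, and that the MGF is \emph{entire} if this holds for all $c>0$. No density, symmetry, or monotonicity is required of $X$.

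\section{The Rate of Approximation}

The following theorem gives the decay of $\Delta_n$ on the logarithmic scale for each individual input.

\begin{theorem}\label{main}
Let $X$ be non-Gaussian and have an MGF, and set
\begin{equation}
\rho_n:=\inf_{z\in\calZ}\big(Q(\Re z)+L_n|\Im z|\big).
\end{equation}
Then $\rho_n\to\infty$ and $\log(1/\Delta_n)\asymp\rho_n$. If the MGF is entire, then $\log(1/\Delta_n)\sim\rho_n$.
\end{theorem}

We begin with some properties of the output density. The estimate behind parts (b) and (c) appears in Jiang and Zhang \cite{JZ}.

\begin{lemma}\label{basic}
The following hold for all real $x,y,t$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|p(x+iy)|\le p(x)e^{y^2/2}$.
\item $|Q(t)-Q(x)|\le\sqrt{2Q(x)}\,|t-x|+(t-x)^2/2$. In particular, $Q(t)\le2Q(x)+(t-x)^2$.
\item If $x+iy\in\calZ$, then $2y^{-2}\le\mathrm{Var}[X\mid Y=x]\le2Q(x)$.
\item If $X$ is non-Gaussian, then $\calZ\ne\emptyset$, $\sum_{z\in\calZ}|z|^{-3}<\infty$, and for a polynomial $q_0$ of degree at most $1$,
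\begin{equation}\label{hadamard}
s(t)=q_0(t)+\sum_{z\in\calZ}\frac{t^2}{z^2(t-z)}.
\end{equation}
\item If $\BE[e^{c|X|^\beta}]<\infty$ with $1\le\beta\le2$, then $Q(t)\ge c'|t|^\beta-C$ for some $c'>0$. If the MGF is entire, then $Q(t)/|t|\to\infty$ as $|t|\to\infty$. If $\BE[e^{cX^2}]<\infty$ for all $c$, then $Q(t)/t^2\to1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The next two lemmas compare $\Delta_n$ with $1/K_n$ at the zeros. The upper bound approximates the poles in \eqref{hadamard} one at a time.

\begin{lemma}\label{upper}
Let $X$ be non-Gaussian with all moments finite. For every $\delta\in(0,1)$ there is a constant $C$ such that, for all large $n$,
\[
\Delta_n\le C\sup_{z\in\calZ}K_n(z)^{-(1-\delta)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The lower bound must exclude cancellation between poles. It uses the fact that all residues of $s$ are positive integers. The estimate is uniform in the zero, which may therefore move with $n$.

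\begin{lemma}\label{lower}
For every $\delta\in(0,1/2)$ there are $R\ge3$ and $C$, depending only on $\delta$, with the following property. Let $n\ge1$ and $x+iy\in\calZ$ with $y>0$. Suppose that $b\ge0$ and $m\ge Q(x)$ satisfy
\[
u_n(\zeta)\le m+b|\Im\zeta|\qquad\text{whenever }|\zeta-x|\le Ry.
\]
Then
\begin{equation}\label{lowereq}
(1-\delta)\log\frac1{\Delta_n}\le(1-\delta)Q(x)+(1+\delta)by+\delta m+C\big(1+y\sqrt{Q(x)}+y^2\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The last ingredient is an estimate of $K_n$ that needs no regularity of the input.

\begin{prop}\label{christ}
Let $X$ have an MGF. Then $L_n\to\infty$, and for every $A\ge1$ there are $\gamma>1$ and $C$ such that, for all large $n$,
\begin{align}
u_n(x+iy)&\ge\gamma^{-1}\min\{Q(x)+L_n|y|,\ AL_n\}-C\sqrt{L_n}&&\text{for all }x,y,\label{L}\\
u_n(x+iy)&\le2Q(x)+\gamma L_n|y|+C\sqrt{L_n}&&\text{if }Q(x)\le AL_n,\ |y|\le A.\label{U}
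\end{align}
If the MGF is entire, then every $\gamma>1$ is admissible.
\end{prop}
\begin{proof}
See Appendix~\ref{app:christ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $L_n\to\infty$, testing the infimum at fixed zeros gives $\rho_n/L_n\to\tau$. By Lemma~\ref{basic}(c),
\[
\rho_n\ge\inf_{y>0}\,(y^{-2}+L_ny)\ge L_n^{2/3}.
\]
Thus $\rho_n\to\infty$ and $\sqrt{L_n}=o(\rho_n)$. Put $A=\tau+1$, so that $\rho_n+1\le AL_n$ for large $n$.

By \eqref{L}, $\inf_{\calZ}u_n\ge\rho_n/\gamma-C\sqrt{L_n}$. Applying Lemma~\ref{upper} and letting $\delta\downarrow0$, we get
\begin{equation}\label{half1}
\liminf_{n\to\infty}\frac{\log(1/\Delta_n)}{\rho_n}\ge\frac1\gamma.
\end{equation}

For the converse, fix $\delta\in(0,1/2)$ and take $R$ from Lemma~\ref{lower}. For each large $n$, choose $x+iy\in\calZ$ with $y>0$ and $Q(x)+L_ny\le\rho_n+1$. Then $Q(x)\le AL_n$ and $y\le A$. On the disc $|\zeta-x|\le Ry$ we have $|\Im\zeta|\le RA$ and, by Lemma~\ref{basic}(b),
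\[
Q(\Re\zeta)\le Q(x)+C\sqrt{L_n}\le RAL_n.
\]
Let $\gamma'$ be the constant of Proposition~\ref{christ} for the parameter $RA$. By \eqref{U}, Lemma~\ref{lower} applies with $b=\gamma'L_n$ and $m=2Q(x)+C\sqrt{L_n}$. It gives
\[
(1-\delta)\log(1/\Delta_n)\le(1+\delta)\big(Q(x)+\gamma'L_ny\big)+C\sqrt{L_n},
\]
and therefore
\begin{equation}\label{half2}
\limsup_{n\to\infty}\frac{\log(1/\Delta_n)}{\rho_n}\le\frac{1+\delta}{1-\delta}\,\gamma'.
\end{equation}
Inequalities \eqref{half1} and \eqref{half2} prove the first claim. If the MGF is entire, let $\gamma,\gamma'\downarrow1$ and then $\delta\downarrow0$.
\end{proof}

\section{Root-Exponential Decay}

For very light tails we have $L_n\sim2\sqrt n$, which makes Theorem~\ref{main} explicit. The resulting lower bound on $\Delta_n$ needs no tail assumption.

\begin{theorem}\label{root}
Let $X$ be integrable and non-Gaussian, so that $\tau<\infty$.
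\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\Delta_n\ge e^{-(2\tau+o(1))\sqrt n}$.
\item If $\BE[e^{cX^2}]<\infty$ for all $c$, in particular if $X$ is bounded, then $\Delta_n=e^{-(2\tau+o(1))\sqrt n}$.
\item If $|X|\le M$, then $\tau\ge\pi/(2M)$, with equality when $X$ takes only the values $\pm M$.
\end{enumerate}
\end{theorem}

We compare $K_n$ with its counterpart $K_n^{\calN}$ for the law $\calN(0,1)$. The complex asymptotics of the Hermite polynomials \cite[Theorem 8.22.7]{Szego} give, uniformly on compact sets,
\begin{equation}\label{hermite}
\log K_n^{\calN}(z)=2|\Im z|\sqrt n+o(\sqrt n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{root}]
Fix $\sigma\in(0,1)$. Lemma~\ref{basic}(b) gives $p(t)\ge ce^{-t^2/(2\sigma^2)}$, so $K_n(z)\le CK_n^{\calN}(z/\sigma)$. By \eqref{hermite}, Lemma~\ref{lower} applies at any fixed zero $x+iy$, $y>0$, with $b=2\sqrt n/\sigma$ and $m=o(\sqrt n)$. Hence
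\[
\limsup_{n\to\infty}\frac{\log(1/\Delta_n)}{\sqrt n}\le\frac{1+\delta}{1-\delta}\cdot\frac{2y}\sigma .
\]
Letting $\delta\downarrow0$ and $\sigma\uparrow1$, and taking the infimum over the zeros, proves (i).

Under the hypothesis of (ii), Lemma~\ref{basic}(e) also gives $p(t)\le Ce^{-t^2/(2\sigma^2)}$ for each $\sigma>1$, and thus $K_n(z)\ge cK_n^{\calN}(z/\sigma)$. The two comparisons show that $u_n(i)\sim2\sqrt n$. Proposition~\ref{christ} at the point $i$ gives $L_n\sim u_n(i)$. Since $\rho_n/L_n\to\tau$, Theorem~\ref{main} yields (ii).

For (iii), expanding the square in the definition of $p$ gives
\begin{equation}\label{cf}
p(x+iy)=p(x)\,e^{y^2/2-ixy}\,\BE[e^{iyX}\mid Y=x].
\end{equation}
The last factor has positive real part if $|y|<\pi/(2M)$. If $X$ takes the two values $\pm M$, choose $x$ at which they are conditionally equiprobable. The last factor is then $\cos(My)$.
\end{proof}

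\section{Sharp Rates Under Tail Conditions}

For unbounded inputs the zeros can approach the real axis, and both terms in $\rho_n$ matter. Balancing them produces the rates in \eqref{ralpha}.

\begin{theorem}\label{tails}
Fix $\alpha\ge1$. If $\BE[e^{c|X|^\alpha}]<\infty$ for some $c>0$, then there is $c'>0$ such that
\[
\Delta_n\le e^{-c'r_\alpha(n)}\qquad\text{for all large }n.
\]
Conversely, there is a symmetric input with $\BE[e^{|X|^\alpha/2}]<\infty$ for which $\log(1/\Delta_n)\asymp r_\alpha(n)$.
\end{theorem}

For instance, degree $O_X(\log^3(1/\varepsilon))$ achieves error $\varepsilon$ for every sub-Gaussian input, and the power $3$ cannot be lowered. The proof needs the order of $L_n$.

\begin{lemma}\label{growth}
Let $1\le\beta\le2$ and $b_n:=\sum_{k=1}^nk^{-1/\beta}$. If $\BE[e^{c|X|^\beta}]<\infty$ for some $c>0$, then $\liminf L_n/b_n>0$. If in addition $Q(t)\le C(1+|t|^\beta)$, then $L_n\asymp b_n$.
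\end{lemma}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tails}]
Put $\beta=\min(\alpha,2)$ and $\nu=2\max(1,\alpha-1)$, so that $r_\alpha(n)\asymp b_n^{\nu/(\nu+1)}$. Gaussian inputs have $\Delta_n=0$, so assume that $X$ is non-Gaussian. We claim that
\begin{equation}\label{zerofree}
|y|^{-\nu}\le C(1+Q(x))\qquad\text{for all }x+iy\in\calZ.
\end{equation}
For $\alpha\le2$ this is Lemma~\ref{basic}(c). For $\alpha>2$, Young's inequality in the numerator and Jensen's inequality in the denominator give
\[
\BE\big[e^{c|X|^\alpha/2}\mid Y=x\big]=\frac{\BE[e^{c|X|^\alpha/2+xX-X^2/2}]}{\BE[e^{xX-X^2/2}]}\le\exp\big(C(1+|x|)^{\alpha/(\alpha-1)}\big).
\]
By Jensen's inequality again, $\BE[X^2\mid Y=x]\le C(1+|x|)^{2/(\alpha-1)}$. Lemma~\ref{basic}(c) now gives $|y|^{-\nu}\le C(1+|x|)^2$, and Lemma~\ref{basic}(e) gives \eqref{zerofree}. Together with Lemma~\ref{growth}, this implies
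\[
1+\rho_n\ge c\inf_{y>0}\,(y^{-\nu}+b_ny)\ge c\,b_n^{\nu/(\nu+1)}.
\]
The first statement follows from Theorem~\ref{main}.

For the converse, define
\[
\xi_0=1,\qquad d_k=\xi_k^{\beta/2},\qquad\xi_{k+1}=\xi_k+d_k,
\]
and let $\Pr(X=\xi_k)=\Pr(X=-\xi_k)$ be proportional to $e^{-\xi_k^\alpha}$. The atoms are at least $1$ apart, so $\BE[e^{|X|^\alpha/2}]<\infty$. Also $\xi_{k+1}\le2\xi_k$, $d_k\le d_{k+1}\le2d_k$, and $d_k\to\infty$. We have
\begin{equation}\label{Qexample}
Q(t)\le C(1+|t|^\beta).
\end{equation}
For $\alpha\ge2$ this follows from Lemma~\ref{basic}(b). For $\alpha<2$ and $\xi_k\le|t|<\xi_{k+1}$, the contribution of one of the atoms $\pm\xi_k$ gives $Q(t)\le\xi_k^\alpha+d_k^2/2+C\le\frac32|t|^\alpha+C$. Hence $L_n\asymp b_n$ by Lemma~\ref{growth}.

Next we find one zero for each large gap. Let $\psi(a)=a^2/2+|a|^\alpha$. The zeros of $p$ are those of $S(z)=\sum_ae^{az-\psi(a)}$, where $a$ runs over the atoms. Let $t_k=(\psi(\xi_{k+1})-\psi(\xi_k))/d_k$, put $z=t_k+w/d_k$ with $|w|\le4$, and divide $S(z)$ by its term with $a=\xi_k$. The atoms $\xi_k$ and $\xi_{k+1}$ then contribute $1+e^w$. Any other atom $a$ is at distance $h\ge d_{k-1}$ from $[\xi_k,\xi_{k+1}]$, and convexity of $|a|^\alpha$ gives
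\[
\psi(a)-\psi(\xi_k)-t_k(a-\xi_k)\ge\tfrac12(a-\xi_k)(a-\xi_{k+1})\ge h^2/2.
\]
Its contribution therefore has modulus at most $e^{4(1+h)-h^2/2}$. The sum of these contributions tends to $0$ as $k\to\infty$, uniformly in $|w|\le4$. By Hurwitz's theorem, $p$ has zeros
\[
z_k=t_k+(i\pi+o(1))/d_k.
\]
Since $0<t_k\le\psi'(\xi_{k+1})\le C\xi_k^{\nu/2}$, inequality \eqref{Qexample} gives $Q(\Re z_k)\le Cd_k^\nu$. Thus $\rho_n\le C(d_k^\nu+b_n/d_k)$ for all large $n$ and $k$. Choosing $k$ with $d_k\asymp b_n^{1/(\nu+1)}$ gives $\rho_n\le Cr_\alpha(n)$, and Theorem~\ref{main} completes the proof.
\end{proof}

\begin{remark}
No decay is guaranteed when $0<\alpha<1$. If $X$ has density proportional to $e^{-|t|^\alpha}$, then $Q(t)\le C(1+|t|^\alpha)$ has a finite Poisson integral. By \eqref{sandwich} below and the monotonicity of $u_n(x+iy)$ in $|y|$, the $u_n$ are uniformly bounded on compact sets. Lemma~\ref{lower} with $b=0$ then gives $\inf_n\Delta_n>0$.
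\end{remark}

\begin{appendices}

\section{Proof of Lemma~\ref{basic}}\label{app:basic}

Given $Y=x$, the law of $X$ has density $a\mapsto e^{Q(x)-(x-a)^2/2}$ with respect to its unconditional law. This gives \eqref{cf} for every input, and (a) follows. It also gives $\BE[e^{N^2/2}\mid Y=x]=e^{Q(x)}$, so by Jensen's inequality
\begin{equation}\label{JZ}
\BE[N^2\mid Y=x]\le2Q(x).
\end{equation}
As $Q'(x)=\BE[N\mid Y=x]$, we get $|Q'|\le\sqrt{2Q}$. Hence $\sqrt Q$ is $2^{-1/2}$-Lipschitz, which implies (b).

If $x+iy\in\calZ$ and $e=\BE[X\mid Y=x]$, then \eqref{cf} gives
\[
0=\BE[\cos(y(X-e))\mid Y=x]\ge1-\tfrac12y^2\,\mathrm{Var}[X\mid Y=x].
\]
Since $X$ and $N$ have the same conditional variance, this and \eqref{JZ} prove (c).

By (a), the entire function $p$ has order at most $2$, and $p(0)>0$. Hadamard's theorem gives $\sum_{\calZ}|z|^{-3}<\infty$ and
\[
p(t)=e^{g(t)}\prod_{z\in\calZ}(1-t/z)\,e^{t/z+t^2/(2z^2)}
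\]
for a polynomial $g$ of degree at most $2$. The logarithmic derivative of this identity is \eqref{hadamard}. If $\calZ$ is empty, then $Y$ is Gaussian, and dividing characteristic functions shows that $X$ is Gaussian. This proves (d).

Finally, for $0<\eta<1$,
\[
e^{-Q(t)}\le\Pr(|X|>\eta|t|)+e^{-(1-\eta)^2t^2/2}.
\]
Markov's inequality with $\eta=1/2$ gives the first two claims of (e). For the third, take $\eta$ arbitrarily small and use (b) for the upper bound on $Q$.

\section{Proof of Lemma~\ref{upper}}\label{app:upper}

Let $D_n(f)$ be the distance in $L^2(\mu)$ from $f$ to the complex polynomials of degree at most $n$. Taking real parts shows that $\Delta_n=D_n(s)^2$. The zeros are bounded away from the origin, so parts (b) and (c) of Lemma~\ref{basic} give $|\Im z|^{-1}\le C|z|$ on $\calZ$. The identity
\begin{equation}\label{partial}
\frac{t^2}{z^2(t-z)}=\frac1{t-z}+\frac1z+\frac t{z^2}
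\end{equation}
then gives $|t-z|^{-1}\le C(1+t^2)/|z|$ for real $t$. Each term of \eqref{hadamard} is therefore at most $C(1+t^4)|z|^{-3}$ in modulus, and the series converges absolutely in $L^2(\mu)$. Using \eqref{partial} again, for $n\ge1$,
\[
D_n(s)\le\sum_{z\in\calZ}D_n\Big(\frac1{t-z}\Big).
\]

For $z\in\calZ$, choose $q$ of degree at most $n$ with $q(z)=1$ and $\|q\|^2=1/K_n(z)$. Then $(1-q(t))/(t-z)$ is a polynomial of degree less than $n$, so
\[
D_n\Big(\frac1{t-z}\Big)\le\Big\|\frac{q(t)}{t-z}\Big\|\le C|z|K_n(z)^{-1/2}.
\]
Fix an integer $k\ge4/\delta$. For $n\ge k$, testing with $t^k$ gives $K_n(z)\ge|z|^{2k}/\BE[Y^{2k}]$, whence $K_n(z)^{-\delta/2}\le C|z|^{-4}$ on $\calZ$. Therefore
\[
D_n(s)\le C\Big(\sum_{z\in\calZ}|z|^{-3}\Big)\sup_{z\in\calZ}K_n(z)^{-(1-\delta)/2},
\]
and the sum is finite.

\section{Proof of Lemma~\ref{lower}}\label{app:lower}

Choose $R\ge3$ so that, in the half-disc $\Omega=\{|w|<R,\ \Im w>0\}$, the circular arc has harmonic measure at most $\delta$ from every $w\in\Omega$ with $|w|\le2$. In this proof, constants depend only on $\delta$. Put $\kappa=1+y\sqrt{Q(x)}+y^2$.

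Let $q$ be the orthogonal projection of $s$ onto $\SP_n\cap L^2(\mu)$. Then $\|q\|\le1$, so $|q|^2\le K_n$ on $\BC$. Also $\|s-q\|^2=\Delta_n$, which is positive because $s$ has a pole. Define the entire functions
\[
F(w)=\frac{p(x+yw)}{p(x)},\qquad G(w)=F'(w)-y\,q(x+yw)F(w)=yF(w)\,(s-q)(x+yw).
\]
We have $F(0)=1$ and $F(i)=0$. Parts (a) and (b) of Lemma~\ref{basic} give $|F|\le e^{C\kappa}$ on $|w|\le R+4e$. By Cauchy's estimate, $|F'|\le e^{C\kappa}$ on $|w|\le R$.

We first bound $G$ from below. The minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin} states that, for an entire $F$ with $F(0)=1$ and for $\eta\in(0,1)$,
\[
\log|F(w)|\ge-C_\eta\log\max_{|\zeta|\le4e}|F(\zeta)|
\]
for all $|w|\le2$ outside a family of discs whose radii sum to at most $\eta$. With $\eta=\delta/4$, we obtain $r\in(1,1+\delta)$ such that $|F|\ge e^{-C\kappa}$ on $|w|=r$. By the argument principle,
\[
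\frac1{2\pi i}\oint_{|w|=r}\frac GF\,dw=\frac1{2\pi i}\oint_{|w|=r}\frac{F'}F\,dw\ge1.
\]
Since $|G(\bar w)|=|G(w)|$, it follows that
\begin{equation}\label{Gbig}
\int_0^\pi|G(re^{i\theta})|\,d\theta\ge e^{-C\kappa}.
\end{equation}

For an upper bound, let $g(w)=G(w)e^{ibyw/2}$. By the hypothesis on $u_n$, we have $|g|^2\le M_1:=e^{m+C\kappa}$ on the arc of $\Omega$. On the diameter,
\[
\int_{-R}^R|g|^2\,dw\le\frac y{p(x)}\Big(\max_{[-R,R]}F\Big)\int_{\BR}(s-q)^2p\,dt\le M_0:=e^{Q(x)+C\kappa}\Delta_n.
\]
We use the same $C$ in both definitions, so that $M_0\le M_1$. Fix $w\in\Omega$ with $|w|=r$, and let $\vartheta\le\delta$ be the harmonic measure of the arc from $w$. On the diameter, harmonic measure is dominated by the Poisson kernel of the half-plane, so its density is at most $1/(\pi\Im w)$. Subharmonicity of $\log|g|$ and Jensen's inequality give
\[
|g(w)|^2\le M_1^{\vartheta}\left(\frac{M_0}{(1-\vartheta)\pi\Im w}\right)^{1-\vartheta}\le\frac2{\Im w}\,M_1^\delta M_0^{1-\delta}.
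\]
Moreover $|G(w)|^2\le e^{(1+\delta)by}|g(w)|^2$. As $(\sin\theta)^{-1/2}$ is integrable on $(0,\pi)$, comparison with \eqref{Gbig} yields
\[
e^{-C\kappa}\le e^{(1+\delta)by}\,e^{\delta m}\big(e^{Q(x)}\Delta_n\big)^{1-\delta}.
\]
This is \eqref{lowereq}.

\section{Proof of Proposition~\ref{christ}}\label{app:christ}

The zeros of each $P_k$ are real, so $u_n(x+iy)$ is even in $y$ and non-decreasing in $|y|$. On $\BR$, let $W_n=\min(Q,u_n)\ge0$. For $z=x+iy$ with $y>0$, define
\[
d\omega_z(t)=\frac{y\,dt}{\pi|t-z|^2},\qquad H_n(z)=\int W_n\,d\omega_z,\qquad B=B_n:=H_n(i).
\]
We first prove \eqref{L} and \eqref{U} with $B$ in place of $L_n$, and compare the two quantities at the end.

\paragraph{Step 1: Comparison with a Poisson integral.}
For any input with all moments finite, $y>0$, and $0<\eta<1$, we show that
\begin{equation}\label{sandwich}
(1-\eta)H_n(z)-\log(1/\eta)\le u_n(z)\le H_n(z)+\log(1+1/y).
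\end{equation}
Let $\deg q\le n$ and $\|q\|=1$. On $\BR$, the function $\log|q|^2$ is at most $u_n$ and at most $Q+\log(1+|q|^2e^{-Q})$. It is therefore at most $W_n+\log(1+|q|^2e^{-Q})$. Factoring $q$ shows that $\log|q(z)|\le\int\log|q|\,d\omega_z$. By Jensen's inequality,
\[
\log|q(z)|^2\le H_n(z)+\log\Big(1+\frac1{\pi y}\int|q|^2e^{-Q}\,dt\Big).
\]
The integral equals $\sqrt{2\pi}<\pi$, which proves the upper bound.

For the lower bound, we use the Christoffel--Darboux formula
\begin{equation}\label{CD}
yK_n(z)=a_{n+1}\Im\big(P_{n+1}(z)\overline{P_n(z)}\big)=a_{n+1}|P_n(z)|^2\,\Im\frac{P_{n+1}(z)}{P_n(z)},
\end{equation}
where $a_k>0$ is the leading coefficient of $P_{k-1}$ divided by that of $P_k$. In the upper half-plane, $\log|P_n|$ is harmonic and the last factor is positive and harmonic. Hence $u_n+\log y$ is superharmonic there. For $h>0$, the function
\[
\zeta\mapsto u_n(\zeta+ih)+\log(1+\Im\zeta/h)
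\]
is thus superharmonic, nonnegative, and continuous on $\Im\zeta\ge0$. Its boundary values are at least $W_n$, so it dominates $H_n$. Take $h=\eta y$ and $\zeta=x+i(1-\eta)y$, and note that $\omega_\zeta\ge(1-\eta)\omega_z$. This proves \eqref{sandwich}.

As $Y$ has an MGF, $\mu$ is determined by its moments, so $K_n(i)\to\infty$ \cite[Chapter 2]{Akhiezer}. By \eqref{sandwich}, $B\to\infty$.

\paragraph{Step 2: Estimating the integral.}
Let $0<\eta\le1/2$ and $T=\eta B$. Lemma~\ref{basic}(b) gives
\begin{equation}\label{near}
\int_{|t-x|\le T}W_n\,d\omega_z\le2Q(x)+yT.
\end{equation}
The density $d\omega_z/d\omega_i=y(1+t^2)/|t-z|^2$ is at most $y(1+(1+|x|)/T)^2$ when $|t-x|>T$. It is at least $y(1+|z|/T)^{-2}$ when $|t|>T$. Using \eqref{near} at $z$ and at $i$, respectively, we obtain
\begin{align}
H_n(z)&\le2Q(x)+yB\Big[\eta+\Big(1+\frac{1+|x|}T\Big)^2\Big],\label{Hup}\\
\int_{|t|>T}W_n\,d\omega_z&\ge y\Big(1+\frac{|z|}T\Big)^{-2}\big((1-\eta)B-2Q(0)\big).\label{far}
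\end{align}
By Lemma~\ref{basic}(e), the condition $Q(x)\le AB$ implies $|x|=O(B)$, and implies $|x|=o(B)$ if the MGF is entire. Both bounds are uniform in $x$. Taking $\eta=1/2$, we find $\gamma_0=\gamma_0(A)\ge1$ such that, for large $n$, $Q(x)\le AB$, and $0<y\le B$,
\begin{equation}\label{linear}
\gamma_0^{-1}By-1\le u_n(z)\le2Q(x)+\gamma_0By+\log(1+1/y).
\end{equation}
Applying the upper bound at height $|y|+1/B$ and using monotonicity proves \eqref{U} for $B$. If the MGF is entire, the bracket in \eqref{Hup} is $1+\eta+o(1)$, so every $\gamma>1$ is admissible in \eqref{U}.

\paragraph{Step 3: Spacing of the zeros of $P_n$.}
We claim that for each $A$ there is $\ell$ such that, for large $n$, the polynomial $P_n$ has a zero in $(x-\ell,x+\ell)$ whenever $Q(x)\le AB$.

Fix $R>3\gamma_0(A+\gamma_0)$, and put $\ell=R^2$ and $\theta=2/R^2\le1/2$. Suppose that the interval contains no zero of $P_n$. For $k<n$, a zero of $P_n$ lies between any two zeros of $P_k$ \cite[Theorem 3.3.3]{Szego}. Hence each $P_k$ with $k\le n$ has at most one zero in the interval. For a zero at distance $d\ge\ell$ from $x$, the inequality $\log(1+v)\ge v/2$ on $[0,1]$ gives $\log(1+R^2/d^2)\le\theta\log(1+R^4/d^2)$. Thus
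\[
d^2+R^2\le(d^2+1)^{1-\theta}(d^2+R^4)^\theta.
\]
For $d<\ell$, the same inequality holds with an extra factor $R^2$ on the right. Multiplying over the zeros of $P_k$,
\[
|P_k(x+iR)|^2\le R^2\,|P_k(x+i)|^{2(1-\theta)}\,|P_k(x+iR^2)|^{2\theta}.
\]
Summing over $k\le n$ and applying H\"older's inequality, we get
\[
u_n(x+iR)\le2\log R+u_n(x+i)+\theta\,u_n(x+iR^2).
\]
By \eqref{linear}, this implies $RB/\gamma_0\le3(A+\gamma_0)B+O(1)$, which is false for large $n$.

\paragraph{Step 4: A lower bound on the real line.}
We show that, for large $n$ and every $t\in\BR$,
\begin{equation}\label{realline}
u_n(t)\ge\min\{Q(t),AB\}-C\sqrt B.
\end{equation}
Let $x_1<\dots<x_n$ be the zeros of $P_n$, and let $l_1,\dots,l_n$ be their Lagrange basis polynomials. Set $l_0=l_{n+1}=0$, $x_j=-\infty$ for $j\le0$, and $x_j=\infty$ for $j>n$. We use two classical facts, valid for $0\le j\le n$:
\[
l_j+l_{j+1}\ge1\ \text{ on }[x_j,x_{j+1}]\cap\BR,\qquad\|l_j+l_{j+1}\|^2\le\mu\big((x_{j-1},x_{j+2})\big).
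\]
The first is the Erd\H os--Tur\'an inequality \cite[Lemma IV]{ET}; for $j=0$ and $j=n$ it is immediate from the product formula for $l_1$ and $l_n$. The second follows from the Chebyshev--Markov--Stieltjes inequalities \cite[Section 3.41]{Szego}, because the $l_j$ are orthogonal and the $\|l_j\|^2$ are the Gauss quadrature weights. Choosing $j$ with $x_j\le t<x_{j+1}$, we conclude that
\[
1/K_n(t)\le\mu\big((x_{j-1},x_{j+2})\big).
\]

Put $v=\min\{Q(t),AB\}$, and let $J$ be the connected component of $\{Q\ge v\}$ containing $t$. Take $\ell$ from Step 3 for the parameter $2A$. At a finite endpoint of $J$ we have $Q=v$. Within distance $4\ell$ of that endpoint, Lemma~\ref{basic}(b) gives $v-C\sqrt B\le Q\le2AB$ for large $n$. By Step 3, $P_n$ has two zeros beyond that endpoint and within distance $4\ell$ of it. Consequently $(x_{j-1},x_{j+2})$ lies in the $4\ell$-neighborhood of $J$, where $Q\ge v-C\sqrt B$. Using also Lemma~\ref{basic}(e),
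\[
\frac1{K_n(t)}\le\int_{\BR}\min\big\{e^{-v+C\sqrt B},\ Ce^{-c|a|}\big\}\,da\le C(1+v)\,e^{-v+C\sqrt B}.
\]
Since $v\le AB$, this proves \eqref{realline}.

\paragraph{Step 5: The lower bound in the plane.}
If $Q(x)>AB$ or $y=0$, then \eqref{L} for $B$ follows from \eqref{realline} and monotonicity. The case $|y|>A$ follows from the case $y=A$. So assume that $Q(x)\le AB$ and $0<y\le A$. Averaging the lower bounds in \eqref{linear} and \eqref{realline} gives \eqref{L} with $\gamma=2\gamma_0$.

Now suppose that the MGF is entire, and fix $\eta\in(0,1/2]$. For large $n$, the interval $I=[x-A/\eta,\,x+A/\eta]$ lies in $[-T,T]$. We have $\omega_z(I)\ge1-\eta$. On $I$, inequality \eqref{realline} and Lemma~\ref{basic}(b) give $W_n\ge Q(x)-C\sqrt B$. Adding the contribution of $I$ to \eqref{far} yields
\[
H_n(z)\ge(1-\eta)Q(x)+(1-\eta-o(1))By-C\sqrt B.
\]
As $\eta$ is arbitrary, \eqref{sandwich} shows that every $\gamma>1$ is admissible in \eqref{L}.

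\paragraph{Step 6: Passing to the Hankel eigenvalue.}
With $\boldsymbol v=(1,z,\dots,z^n)^T$, we have $K_n(z)=\boldsymbol v^*\boldsymbol M_{Y,n}^{-1}\boldsymbol v$. Hence, as in \cite{BCI}, for $0<r<1$,
\[
(1-r^2)K_n(ir)\le\lambda_n^{-1}\le\operatorname{tr}\boldsymbol M_{Y,n}^{-1}=\frac1{2\pi}\int_0^{2\pi}K_n(e^{i\phi})\,d\phi.
\]
The bounds already proved give $rB/\gamma-O(\sqrt B)\le L_n\le\gamma B+O(\sqrt B)$. Thus $L_n\asymp B$, and $L_n\sim B$ if the MGF is entire. Since $A$ is arbitrary, we may replace $B$ by $L_n$ in \eqref{L} and \eqref{U}.

\section{Proof of Lemma~\ref{growth}}\label{app:growth}

By Appendix~\ref{app:christ}, $L_n\asymp B_n\asymp u_n(i)$. The lower bound is a quantitative form of Carleman's argument. At the point $i$, formula \eqref{CD} gives, for $k\ge2$,
\[
K_{k-2}\le K_{k-1}\le a_k|P_kP_{k-1}|\le\tfrac12a_k(K_k-K_{k-2}).
\]
Hence $K_k(i)\ge(1+2/a_k)K_{k-2}(i)$, and so $2u_n(i)\ge\sum_{k=2}^n\log(1+2/a_k)$.

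The product $a_1\cdots a_k$ is the least norm of a monic polynomial of degree $k$. By Lemma~\ref{basic}(e),
\[
a_1\cdots a_k\le\|Y^k\|_2\le C^k(k!)^{1/\beta}=\tilde a_1\cdots\tilde a_k,\qquad\tilde a_k:=Ck^{1/\beta}.
\]
Convexity of $v\mapsto\log(1+2e^{-v})$ gives
\[
\log\Big(1+\frac2{a_k}\Big)\ge\log\Big(1+\frac2{\tilde a_k}\Big)+\frac2{2+\tilde a_k}\log\frac{\tilde a_k}{a_k}.
\]
The weights $2/(2+\tilde a_k)$ decrease, and the partial sums of $\log(\tilde a_k/a_k)$ are nonnegative. By summation by parts, the last terms have a nonnegative sum over $1\le k\le n$. Therefore $2u_n(i)\ge cb_n-C$.

Now assume that $Q(t)\le C(1+|t|^\beta)$, and let $a=n^{1/\beta}$. Then $p\ge e^{-Cn}$ on $[-a,a]$. The $k$-th Legendre polynomial is at most $(2|v|)^k$ in modulus at real points $v$ with $|v|\ge1$. Comparison with Lebesgue measure on $[-a,a]$ therefore gives
\[
K_n(t)\le e^{Cn}\sum_{k=0}^n\frac{2k+1}{2a}\Big(\frac{2|t|}a\Big)^{2k}\qquad(|t|\ge a).
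\]
Thus $u_n(t)\le Cn+2n\log(|t|/a)$ for $|t|\ge a$. Using $W_n\le Q$ on $[-a,a]$ and $W_n\le u_n$ elsewhere,
\[
B_n\le C\int_0^a\frac{1+t^\beta}{1+t^2}\,dt+\frac{Cn}a\le Cb_n,
\]
which completes the proof.

\end{appendices}

\end{document}
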